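\documentclass[12pt]{article}
\usepackage{fullpage}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{hyperref}

\newtheorem{prop}{Proposition}
\newtheorem{theor}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\Wad}{W_{\mathrm{ad}}}
\newcommand{\Wfix}{W_{\mathrm{fix}}}
\newcommand{\E}{\mathbb E}

\begin{document}
\title{The cost of a fixed architecture in approximations\\ with deep ReLU networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how much can be gained by adapting the architecture of a ReLU network to the function being approximated. We prove that the smallest architecture able to reproduce all ReLU networks with $W$ weights has $\Theta(W\ln W)$ weights. The lower bound holds already for functions of one variable and for any nontrivial uniform accuracy, with no restriction on the depth, on the real weights or on the way they are selected. It persists if the architecture may be chosen from any prescribed list of $2^{W^{0.99}}$ candidates. Thus adaptation saves at most a logarithmic factor on every class of functions, and we exhibit a compact class of Lipschitz functions on which it saves exactly this factor.
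\end{abstract}

\section{Introduction}

A neural network is specified by a graph, called its architecture, and by the real weights placed on this graph. When a whole class of functions is to be approximated, one can either use a single architecture and vary the weights, or design a new architecture for each function. This paper asks whether the second option is more powerful than the first.

The question comes from the work of Yarotsky \cite{Y17}, who compared three scenarios: a fixed architecture with weights depending continuously on the function, a fixed architecture with arbitrary weights, and an adaptive architecture. For Lipschitz functions on $[0,1]$ and error $\epsilon$, the first scenario requires $\sim\epsilon^{-1}$ weights \cite{DHM}, whereas Theorem~2 of \cite{Y17} achieves $O(\epsilon^{-1}/\ln(1/\epsilon))$ in the third. This gain was initially attributed to the freedom of choosing the architecture. However, the same gain was soon obtained with a fixed architecture and discontinuously selected weights \cite{Y17b}.

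Subsequent results pointed in the same direction. On the unit ball of $\mathcal W^{n,\infty}([0,1]^d)$, fixed architectures achieve the complexity $O(\epsilon^{-d/(2n)})$ (see \cite{Y18,YZ,Siegel}, and \cite{Nagler} for recent results in terms of width and depth), and adaptive ones cannot do better. Shallow univariate networks embed in an architecture of constant width with only a constant factor more weights \cite{DDFHP}. General networks can be approximated by narrow ones, with an overhead depending on the depth and the precision \cite{VYS}. These results leave open the possibility that adaptation is never useful, that is, that some architecture with $O(W)$ weights can do everything that networks with $W$ weights can do.

For Boolean circuits the analogous possibility is excluded by counting. There are $2^{\Theta(W\ln W)}$ circuits of size $W$, and each programmable gate has only a bounded number of states, so Valiant's universal circuits of size $O(W\ln W)$ \cite{Valiant} are optimal. This argument fails for neural networks, since one real weight can store the description of an entire graph. The usual substitutes for counting fail as well. The number of real parameters is the same for fixed and adaptive architectures. The VC-dimension of the union of \emph{all} architectures with $W$ weights is $O(W^2)$, by the bound of \cite{GJ} and a union bound, and a single architecture already attains this order \cite{BHLM}. (This is why adaptation does not help on Sobolev balls.) We are not aware of any earlier superlinear lower bound for a universal architecture with real weights and an unrestricted graph.

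We settle the question up to constant factors. For a class $F\subset C([0,1]^d)$, let $\Wad(F,\epsilon)$ be the least $W$ such that each $f\in F$ can be approximated with uniform error at most $\epsilon$ by a ReLU network with at most $W$ weights. Let $\Wfix(F,\epsilon)$ be the same quantity when all these networks must share one architecture. The network model is described in Section~\ref{sec:model}, and the results are as follows.
\begin{itemize}
\item In Section~\ref{sec:upper} we transfer Valiant's construction to ReLU networks (Theorem~\ref{th:upper}). For fixed $d$ this gives $\Wfix=O(\Wad\ln\Wad)$, uniformly in $F$ and $\epsilon$.
\item In Subsections~\ref{sec:hard}--\ref{sec:proof} we prove our main result, the matching lower bound (Theorem~\ref{th:lower}). We construct functions $[0,1]\to[0,1]$, each computed by a network with $W$ integer weights of polynomial magnitude, such that an architecture approximating all of them with error less than $\frac12$ has $\Omega(W\ln W)$ weights. Error $\frac12$ is achieved by a constant. More generally, if $2^S$ architectures are allowed, where $S\le W/\ln^{10}W$, then one of them has $\Omega(W\ln(W/S))$ weights.
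\item In Subsection~\ref{sec:class} we obtain a compact class of Lipschitz functions on $[0,1]$ for which $\Wfix\asymp\Wad\ln\Wad$ at all small $\epsilon$ (Theorem~\ref{th:class}).
\end{itemize}
Section~\ref{sec:discus} describes the consequences and the limitations of these bounds.

The proof of the lower bound borrows its outline from the theory of data structures. Charging a computation separately on each of logarithmically many time scales is the information transfer method of P\u{a}tra\c{s}cu and Demaine \cite{PD}, and geometrically growing epochs go back to Fredman and Saks \cite{FS}. Larsen and Nielsen \cite{LN} applied information transfer to oblivious memory, whose fixed access pattern resembles a fixed architecture. Our Lemma~\ref{lm:scales} is a weighted version of Lemma~3.2 of Hub\'a\v{c}ek, Kouck\'y, Kr\'al and Sl\'ivov\'a \cite{HKKS}. These works assume that a memory cell holds a bounded number of bits and that requests arrive one at a time; without the latter assumption the problem runs into open questions of circuit complexity \cite{BN}. A neural network satisfies neither assumption: its connections carry real numbers, it receives its input at once, and its weights are chosen with full knowledge of the function. The new part of our argument, in Subsections~\ref{sec:hard} and~\ref{sec:round}, overcomes these differences. It also uses three familiar tools: oscillating functions \cite{Telgarsky}, bit extraction \cite{BMM} and Warren's bound on sign patterns \cite{Warren}.

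\section{The network model}\label{sec:model}

We use the model of \cite{Y17}. A network is a directed acyclic graph with $d$ input units, some hidden units and one output unit. A hidden unit receiving the values $x_1,\ldots,x_k$ returns
$$\sigma(\theta_1x_1+\ldots+\theta_kx_k+\theta_0),\qquad \sigma(x)=\max(0,x).$$
We call the expression inside $\sigma$ the \emph{argument} of the unit. The output unit returns its argument unchanged. The real numbers $\theta_i$ are the \emph{weights}, so there is one weight for each connection and one for each non-input unit. Connections may skip any number of layers. Functions are considered on $[0,1]^d$, and errors are measured in the uniform norm.

Call an architecture \emph{binary} if every unit has at most two incoming connections. The following proposition allows us to consider only such architectures.

\begin{prop}\label{pr:binary}
For any architecture with $W$ weights there is a binary architecture with at most $W$ hidden units that can express on $[0,1]^d$ every function expressible by the first one.
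\end{prop}
\begin{proof}
Before each unit with $k\ge3$ incoming connections insert the $k-2$ hidden units
$$v_2=\sigma(\theta_1x_1+\theta_2x_2+C),\qquad v_i=\sigma(v_{i-1}+\theta_ix_i),\quad 3\le i\le k-1.$$
If $C$ is large enough, all their arguments are positive on the cube. The argument of the original unit then equals $v_{k-1}+\theta_kx_k+\theta_0-C$. The new graph does not depend on the weights, and the number of inserted units does not exceed the number of original connections.
\end{proof}

\section{Upper bound}\label{sec:upper}

The next theorem is Valiant's construction \cite{Valiant} in the language of ReLU networks. We include the short proof for completeness.

\begin{theor}\label{th:upper}
For any $d,W\ge1$ there is an architecture with at most $C(W+d)\ln(W+d)$ weights that can express exactly on $[0,1]^d$ every function computed by a network with at most $W$ weights. Here $C$ is an absolute constant.
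\end{theor}
\begin{proof}
By a \emph{matching} we mean a set of pairs $(i,j)$ with $i<j$ in which no first coordinate and no second coordinate is repeated. A list of pairs with $i<j$ in which each first and each second coordinate occurs at most twice splits into two matchings, because a bipartite multigraph of maximal degree two is a union of paths and even cycles.

For each power of two $n$ we construct an acyclic graph $R_n$ with sources $a_1,\ldots,a_n$ and sinks $z_1,\ldots,z_n$ such that
\begin{itemize}
\item[a)] a path from $a_i$ to $z_j$ exists only if $i<j$;
\item[b)] for any matching there are vertex-disjoint paths from $a_i$ to $z_j$, one for each of its pairs.
\end{itemize}
The graph $R_1$ has no edges. To obtain $R_n$, take two copies of $R_{n/2}$. For each $m\le n/2$, connect $a_{2m-1}$ and $a_{2m}$ to the $m$th source of both copies, connect the $m$th sink of both copies to $z_{2m-1}$ and $z_{2m}$, and connect $a_{2m-1}$ to $z_{2m}$. Property a) is preserved. For b), send the pairs $(2m-1,2m)$ along the direct edges. Replace each other pair $(i,j)$ by $(\lceil i/2\rceil,\lceil j/2\rceil)$, split the resulting list into two matchings, and route them through the two copies. The size of $R_n$ is twice that of $R_{n/2}$ plus $O(n)$, and hence is $O(n\ln n)$.

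Now take a network with at most $W$ weights and make it binary. The outputs of its input and hidden units are nonnegative, so they can be copied by units $y\mapsto\sigma(y)$. Using chains of copies, we ensure that every unit also has at most two outgoing connections. The network then has at most $d+3W+3$ units. Let $n$ be the least power of two not smaller than $d+3W+3$. Number the units in the order of computation, giving the numbers $1,\ldots,d$ to the inputs and $n$ to the output. The connections split into two matchings.

The universal architecture consists of units $v_1,\ldots,v_n$ and two copies of $R_n$, whose vertices are hidden units. Each $v_i$ with $i<n$ feeds the two sources $a_i$, and each $v_j$ with $j>d$ is fed by the two sinks $z_j$. This graph is acyclic by a). To express the given network, route one matching through each copy of $R_n$. Put weight 1 on the connections $v_i\to a_i$ and on the chosen paths, and set all other weights in the two copies to 0. Each $v_j$ then receives the same values as unit $j$ of the given network, and we give it the same weights.
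\end{proof}

\section{Lower bounds}\label{sec:lower}

\begin{theor}\label{th:lower}
There are absolute constants $c>0$ and $W_0$ such that for all integers $W\ge W_0$ and $1\le S\le W/\ln^{10}W$ there is a finite set $H_{W,S}$ of functions $[0,1]\to[0,1]$ with the following properties.
\begin{itemize}
\item[a)] Each $f\in H_{W,S}$ is computed by a network with at most $W$ weights, all of which are integers of absolute value at most $W^{41}$.
\item[b)] Let $\mathcal A$ be a collection of at most $2^S$ architectures. Suppose that each $f\in H_{W,S}$ is approximated with error less than $\frac12$ by a network with architecture in $\mathcal A$ and arbitrary real weights. Then some architecture in $\mathcal A$ has at least $cW\ln(W/S)$ weights.
\end{itemize}
\end{theor}

The same statement holds on $[0,1]^d$: consider functions of the first coordinate and set the other inputs to zero. Together with Theorem~\ref{th:upper}, this shows that for any $d\le W$ the smallest architecture reproducing all networks with $W$ weights has $\Theta(W\ln W)$ weights.

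Here is an outline of the argument. Each function in $H_{W,S}$ oscillates on the small intervals of a Cantor-type set. These are the leaves of a binary tree of nested intervals, in which the positions of the children within their parent are given by the entries of a random table. An approximating network must have breakpoints in all the intervals, and the first unit that breaks in a child cannot precede the first unit that breaks in the parent. In this sense the network has to produce the table entries in a prescribed order. The entries are requested $w$ at a time, at slowly changing addresses, so a network with a hierarchy of caches suited to $w$ spends $O(1)$ weights per entry. We show that any network must either spend about $\ln W$ units per entry, or have about one connection per entry that carries recently computed data. The meaning of ``recently'' depends on $w$, and one connection can effectively serve only a bounded number of the roughly $\ln W$ scales of $w$.

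Throughout this section $N$ is a sufficiently large integer (eventually $N=W^2$), and
$$Q=N^{20},\qquad \lambda=8Q,\qquad h=\lfloor\log_2\log_2N\rfloor.$$
A pair $(w,r)$ is \emph{admissible} if $w$ and $r$ are powers of two, $w,r\ge(\log_2N)^3$ and $wr\le N$. For such a pair,
\begin{equation}\label{eq:adm}
2^{2^h}\le N,\qquad 8^h\le r,\qquad 8^hw\le N.
\end{equation}
All intervals on the input axis are closed and have positive length.

\subsection{Nested intervals and cached tables}\label{sec:hard}

A \emph{system} consists of all binary words of some fixed length, together with an \emph{offset} $z(u)\in\{0,\ldots,Q-1\}$ for each proper prefix $u$ of these words. Given a root interval $I_\varnothing$, we associate an interval with each prefix: if $I_u=[x_0,x_0+\ell]$, then
\begin{equation}\label{eq:children}
I_{u0}=x_0+\frac{\ell}{\lambda}[0,1],\qquad I_{u1}=x_0+\frac{\ell}{\lambda}\big(4Q+4z(u)+[0,1]\big).
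\end{equation}
Thus $I_{u0}$ lies in the first quarter of $I_u$, and $I_{u1}$ lies in its second half. The intervals of the complete words are called \emph{leaves}. Two systems are \emph{concatenated} by using each leaf of the first as a root for the second.

Let $(w,r)$ be admissible. A \emph{table} is a map
$$b:\{1,\ldots,w\}\times\{0,1,2,3\}^h\to\{0,\ldots,Q-1\}.$$
In an entry $b(i;\alpha_h,\ldots,\alpha_1)$ we call $i$ the \emph{lane} and $(\alpha_h,\ldots,\alpha_1)$ the \emph{address}. We define a system $\Sigma(w,r,b)$ whose words consist of $r$ \emph{rounds}, numbered $q=0,\ldots,r-1$. Round $q$ contains, in this order:
\begin{enumerate}
\item for each $m=h,h-1,\ldots,1$ such that $8^{m-1}$ divides $q$, an \emph{address block of level $m$}, whose $2w$ bits specify a new digit $\alpha_m$ for every lane;
\item a \emph{data block} of $w$ bits.
\end{enumerate}
Round 0 sets all the digits, and a digit keeps its value until the next block of its level. If the bit following a prefix $u$ is the $i$th bit of a data block, we put $z(u)=b(i;\alpha_h,\ldots,\alpha_1)$, with the current address of lane $i$, and we say that this entry is \emph{read at $u$}. All other offsets are zero.

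\begin{prop}\label{pr:hard}
Consider a concatenation, rooted at $[0,1]$, of systems $\Sigma(w_\nu,r_\nu,b_\nu)$, $\nu=1,\ldots,S$, with $w_\nu r_\nu=n$ for all $\nu$. There is a function $f:[0,1]\to[0,1]$ that equals $0$ at the endpoints and $1$ at the midpoint of every leaf, and that is computed by a network with at most $C_0Sn$ integer weights of absolute value at most $8Q$. Here $C_0$ is an absolute constant.
\end{prop}
\begin{proof}
Let $x$ belong to a leaf, let $u$ be a proper prefix of the corresponding word, and let $y\in[0,1]$ be the relative position of $x$ in $I_u$. By \eqref{eq:children}, the next bit $\gamma$ of the word and the relative position $y'$ of $x$ in $I_{u\gamma}$ are
$$\gamma=\sigma\big(\sigma(4y-1)-\sigma(4y-2)\big),\qquad y'=\sigma\big(\lambda y-4Q\gamma-4\sigma(z(u)+Q\gamma-Q)\big).$$
So, starting from $y=x$, each bit costs $O(1)$ weights, provided that the offset is available.

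To supply the offsets we use caches. After an address block of level $m$, compute for each lane the $4^{m-1}$ entries whose addresses begin with the current digits $\alpha_h,\ldots,\alpha_m$. They are selected from the $4^m$ entries computed after the last block of level $m+1$ or, if $m=h$, from the table itself, which is stored in the weights. The choice between two numbers $z_0,z_1\in[0,Q]$ according to a bit $\gamma$ is
$$z_\gamma=\sigma\big(\sigma(z_0-Q\gamma)+\sigma(z_1+Q\gamma-Q)\big),$$
and a choice among four numbers consists of three such choices. Every block of level $m>1$ is immediately followed by a block of level $m-1$, so at each data block the entries computed at level 1 are the required offsets. A block of level $m$ costs $O(4^mw)$ weights, and there are $r/8^{m-1}$ such blocks. Hence one system costs
$$O\Big(wr+\sum_{m=1}^h4^mw\,\frac{r}{8^{m-1}}\Big)=O(wr)$$
weights. Finally, apply to the last value of $y$ the function $2\sigma(y)-2\sigma(2y-1)+2\sigma(y-1)$. It maps $\mathbb R$ into $[0,1]$ and takes the values $0,1,0$ at $y=0,\frac12,1$.
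\end{proof}

We say that a network \emph{resolves} a rooted system if on each leaf the output of at least one hidden unit is not affine. An approximation of $f$ with error less than $\frac12$ is below $\frac12$ at the endpoints of a leaf and above $\frac12$ at its midpoint. Therefore any network providing such an approximation resolves the concatenated system. This is the only property of the approximation that we will use.

\subsection{The connections needed in one round}\label{sec:round}

Consider a binary network with one input. Give the input the number 0, and number the hidden units $1,2,\ldots$ in an order of computation, fixed once for each architecture. We write a connection into a hidden unit as a pair $(k,k')$ with $k<k'$.

If some hidden unit has a non-affine output on an interval $I$, let $t(I)$ be the least number of such a unit. The arguments of the units $1,\ldots,t(I)$ are affine on $I$, and we have three simple facts.
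\begin{itemize}
\item[(i)] If $I'\subset I$ and $t(I')$ is defined, then $t(I')\ge t(I)$.
\item[(ii)] The argument of unit $t(I)$ has nonzero slope on $I$ and vanishes at a point $\beta(I)\in I$.
\item[(iii)] For $1\le k<t(I)$, the argument of unit $k$ does not take both signs on $I$. Its output on $I$ therefore equals its argument times $\chi_k(I)$, where $\chi_k(I)=0$ if the output vanishes identically on $I$ and $\chi_k(I)=1$ otherwise. Moreover, $\chi_k(I')=\chi_k(I)$ for every interval $I'\subset I$.
\end{itemize}
If the network resolves a system, these quantities are defined for all the intervals $I_u$, and we write $t(u)$, $\beta(u)$, $\chi_k(u)$.

Let $T=(t_0,\ldots,t_r)$ be any nondecreasing sequence of numbers of hidden units. Define the \emph{span} of a connection and the \emph{load} of round $q\in\{0,\ldots,r-1\}$ by
\begin{equation}\label{eq:load}
a_T(k,k')=\#\{p:\ k<t_p\le k'\},\qquad
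\Lambda_q(T)=\sum_{(k,k'):\ k<t_q\le k'<t_{q+1}}a_T(k,k')^{-1/3}.
\end{equation}
The load counts the connections entering the round, with a discount for those coming from long ago. It depends only on $T$ and the architecture.

Suppose that the network resolves $\Sigma(w,r,b)$. For a complete word $s$, let $T(s)=(t_0,\ldots,t_r)$, where $t_q=t(u)$ for the prefix $u$ consisting of the first $q$ rounds of $s$. We call round $q$ \emph{short} for $s$ if $t_{q+1}-t_q<2^hw/64$, and \emph{light} for $s$ if $\Lambda_q(T(s))\le w/32$.

\begin{lemma}\label{lm:round}
Let $N$ exceed a suitable absolute constant, let $(w,r)$ be admissible, and let $A$ be a binary architecture with at most $N$ hidden units. Call a table $b$ \emph{exceptional} if there are a root interval, a network with architecture $A$ resolving $\Sigma(w,r,b)$ on this root, and a round $q$ that is both short and light for at least one tenth of all words. Then the fraction of exceptional tables is at most $1/N$.
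\end{lemma}
\begin{proof}
Put $M=2^{h-1}w$. We will find in each exceptional table $M$ entries that can be recovered from $M/2$ real numbers by rational functions belonging to a short list. Warren's theorem will show that few tables have this property.

Fix an exceptional table and the corresponding root, network and round $q$. We use the relative position in the root interval as the variable, so that $I_u$ has length $\lambda^{-|u|}$. The output of the input unit is an affine function of this variable.

\medskip\noindent\emph{Step 1: words with the same timing.}
Let $p_0$ be the number of bits preceding the data block of round $q$. For $m=1,\ldots,h$, the last address block of level $m$ before this data block lies in round
\begin{equation}\label{eq:qm}
q_m=8^{m-1}\lfloor q/8^{m-1}\rfloor\ge q-8^{m-1}+1.
\end{equation}
Let $p_m$ be the number of bits preceding that address block. Then $p_h<\ldots<p_1<p_0$. For a word $s$, let $\tau_m$ be the value of $t$ at its prefix of length $p_m$. By (i), $\tau_m\ge t_{q_m}$, and in particular $\tau_1\ge t_q$.

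Each of the numbers $t_q,t_{q+1},\tau_1,\ldots,\tau_h$ takes at most $N$ values. Hence there is a set $G$ of words on which these numbers are constant, for which round $q$ is short and light, and which contains a fraction $\mu\ge N^{-h-3}$ of all words. Put $D=\ln(1/\mu)$. Since $w\ge(\log_2N)^3$, for large $N$ we have
\begin{equation}\label{eq:D}
2^hD\le 2^h(h+3)\ln N\le \frac w{14},\qquad 2^h\ge16,\qquad w\ge64.
\end{equation}
Let $K=\{t_q,t_q+1,\ldots,t_{q+1}\}$. The round is short, so $|K|\le2^hw/64$.

\medskip\noindent\emph{Step 2: a tree of words that reads many entries.}
Consider the prefixes $u$ of lengths $p_0,\ldots,p_0+w-1$, at which the entries of round $q$ are read. Call such a prefix \emph{usable} if, for both $\gamma=0$ and $\gamma=1$,
\begin{equation}\label{eq:usable}
u\gamma\text{ is a prefix of a word in }G\quad\text{and}\quad t(u\gamma)\le t(u)+2^h.
\end{equation}
For each unusable $u$ fix a bit $\gamma(u)$ violating \eqref{eq:usable}. Let $Y(s)$ be the number of unusable prefixes of a word $s$, and let $Y'(s)$ be the number of those prefixes $u$ that are followed in $s$ by $\gamma(u)$. If $s\in G$, each prefix counted by $Y'$ increases $t$ by more than $2^h$, so $Y'(s)\le w/64$.

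Assign to each unusable prefix $u$ of $s$ the factor $\frac12$ if it is followed by $\gamma(u)$, and the factor $\frac32$ otherwise. The product of these factors is $(3/2)^Y3^{-Y'}$. Revealing the bits one at a time, we see that its mean over all words is 1. Hence the mean of $(3/2)^Y$ over $G$ is at most $3^{w/64}/\mu$. By Jensen's inequality, for $s$ uniformly distributed in $G$,
\begin{equation}\label{eq:Y}
\E Y\le\frac{D+(w/64)\ln3}{\ln(3/2)}\le3D+\frac w{20}.
\end{equation}

Now we label a complete binary tree with levels $h,h-1,\ldots,0$ by random prefixes. The root has level $h$ and is labeled by the prefix of length $p_h$ of a uniformly random word in $G$. If a node of level $m\ge1$ has label $v$, then for each of its two children we independently draw a uniformly random word of $G$ extending $v$, and label the child by its prefix of length $p_{m-1}$. Finally, we extend each label of level 0 in the same way to a complete word. This produces $2^h$ words, each uniformly distributed in $G$.

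Let $s,s'$ be two of these words whose branches separate at a node of level $m$, with label $v$. Given $v$, they are independent and uniform among the words of $G$ extending $v$. Let $X$ be the number of lanes in which $s$ and $s'$ have the same address in the data block of round $q$. If $s'$ were uniform among \emph{all} extensions of $v$, the addresses would coincide in each lane independently with probability $4^{-m}$, since exactly the digits $\alpha_m,\ldots,\alpha_1$ are set after $v$. Consequently,
$$\E(2^X\mid s)\le\frac{(1+4^{-m})^w}{\mu_v},$$
where $\mu_v$ is the fraction of the extensions of $v$ that lie in $G$. The label $v$ occurs with probability $2^{-p_m}\mu_v/\mu$, so $\E(1/\mu_v)\le1/\mu$. Jensen's inequality gives
\begin{equation}\label{eq:X}
\E X\le\frac{D+4^{-m}w}{\ln2}\le\frac32\big(D+4^{-m}w\big).
\end{equation}

The number of distinct table positions read at usable prefixes of our $2^h$ words is at least the sum of $w-Y$ over the words minus the sum of $X$ over their unordered pairs. There are $2^{h+m-2}$ pairs separating at level $m$. By \eqref{eq:Y}, \eqref{eq:X} and \eqref{eq:D}, the expected number of distinct positions is at least
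\begin{align*}
2^h\Big(w-3D-\frac w{20}\Big)&-\frac32\sum_{m=1}^h2^{h+m-2}\big(D+4^{-m}w\big)\\
&\ge2^h\Big(w-\frac w{20}-\frac{3w}8-\Big(3+\frac34\,2^h\Big)D\Big)\\
&\ge2^hw\Big(1-\frac1{20}-\frac38-\frac1{14}\Big)\ge M.
\end{align*}
We can therefore fix a labeled tree and usable prefixes $u_1,\ldots,u_M$ of its words at which $M$ distinct positions of the table are read. Put $z_j=z(u_j)$.

\medskip\noindent\emph{Step 3: the entries depend on few real numbers.}
By (ii) and \eqref{eq:children},
\begin{equation}\label{eq:recover}
\Big|\frac{\lambda^{|u_j|+1}}4\big(\beta(u_j1)-\beta(u_j0)\big)-Q-z_j\Big|\le\frac14.
\end{equation}
Both $u_j0$ and $u_j1$ are prefixes of words in $G$, so the units $t(u_j0)$ and $t(u_j1)$ belong to $K$. We now list real numbers that determine the arguments of these units.

Call a connection $(k,k')$ \emph{entering} if $k<t_q$ and $k'\in K$. For such a connection let $m(k)$ be the largest $m\in\{1,\ldots,h\}$ with $k<\tau_m$; it exists because $\tau_1\ge t_q$. The output of unit $k$ is affine on the interval $I_v$ for the label $v$ of each of the $2^{h-m(k)}$ nodes of level $m(k)$. Let $\boldsymbol\xi$ be the vector consisting of
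\begin{itemize}
\item the weights of the units in $K$, at most $3|K|$ numbers;
\item for each entering connection $(k,k')$, the slopes and intercepts of these $2^{h-m(k)}$ affine functions.
\end{itemize}

To bound the length of $\boldsymbol\xi$, take any $s\in G$ and put $T=T(s)$. Consider an entering connection with $k'<t_{q+1}$, and let $a$ be its span. Then $k<t_{q-a+1}$. If $m\le h$ and $8^{m-1}\le a$, then \eqref{eq:qm} gives $k<t_{q_m}\le\tau_m$. Thus either $m(k)=h$ or $8^{m(k)}>a$, and in both cases the connection contributes
$$2\cdot2^{h-m(k)}\le2+2^{h+1}a^{-1/3}$$
numbers. There are at most $2|K|$ such connections, and they are exactly those appearing in $\Lambda_q(T)$. The remaining entering connections have $k'=t_{q+1}$; there are at most two of them, and each contributes at most $2^h$ numbers. As the round is light, the length of $\boldsymbol\xi$ is at most
\begin{equation}\label{eq:dim}
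7|K|+2^{h+1}\Lambda_q(T)+2^{h+1}\le2^hw\Big(\frac7{64}+\frac4{64}+\frac2{64}\Big)\le\frac M2.
\end{equation}

Fix $j$ and $\gamma$, and suppose that we know $t(u_j\gamma)$ and the bits
\begin{equation}\label{eq:bits}
\chi_k(u_j\gamma),\qquad t_q\le k<t(u_j\gamma).
\end{equation}
The interval $I_{u_j\gamma}$ is contained in the intervals of all nodes on the branch from which $u_j$ was taken. So on $I_{u_j\gamma}$ each entering connection carries an affine function whose coefficients are two known coordinates of $\boldsymbol\xi$. Going through the units $t_q,\ldots,t(u_j\gamma)$ and using (iii), we express the slope and the intercept of each argument as polynomials in $\boldsymbol\xi$ of degree at most $|K|+1\le2N$. By (ii), $\beta(u_j\gamma)$ is minus the ratio of the last intercept to the last slope, and this slope is nonzero. Hence \eqref{eq:recover} takes the form
\begin{equation}\label{eq:rational}
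\Big|\frac{P_j(\boldsymbol\xi)}{\widetilde P_j(\boldsymbol\xi)}-z_j\Big|\le\frac14,\qquad\widetilde P_j(\boldsymbol\xi)\ne0,\qquad j=1,\ldots,M,
\end{equation}
with polynomials $P_j,\widetilde P_j$ of degree at most $4N$.

\medskip\noindent\emph{Step 4: counting.}
Given $A,w,r$, the polynomials in \eqref{eq:rational} and the table positions of $z_1,\ldots,z_M$ are determined by the following \emph{record}. We bound the number of possibilities for each part using \eqref{eq:adm}.
\begin{enumerate}
\item The numbers $q,t_q,t_{q+1},\tau_1,\ldots,\tau_h$: at most $N^{h+3}\le N^M$ possibilities.
\item For each of the $2^h$ words $s$ of the tree, the bits $\chi_k(s)$ with $t_q\le k<t_{q+1}$: in total at most $2^{2^h|K|}\le N^M$ possibilities.
\item For each $j$, the branch from which $u_j$ was taken, and the lane and the address read at $u_j$: at most $2^h\cdot w\cdot4^h\le N$ possibilities per $j$.
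\item For each $j$, the numbers $t(u_j),t(u_j0),t(u_j1)$: at most $N^3$ possibilities per $j$.
\item For each $j$, the bits $\chi_k(u_j\gamma)$ with $\gamma\in\{0,1\}$ and $t(u_j)\le k<t(u_j\gamma)$: by \eqref{eq:usable}, at most $2^{2\cdot2^h}\le N^2$ possibilities per $j$.
\end{enumerate}
Indeed, part 1 determines the entering connections and the levels $m(k)$, and the length $|u_j|$ is determined by $q$ and the lane. The bits \eqref{eq:bits} with $k\ge t(u_j)$ are given in part 5. For $k<t(u_j)$, fact (iii) gives $\chi_k(u_j\gamma)=\chi_k(u_j)=\chi_k(s)$, where $s$ is the word of the branch, so these bits are given in part 2. The words themselves need not be recorded. Altogether there are at most $N^{8M}$ records.

We use the following theorem of Warren \cite[Theorem~3]{Warren}: if $m\ge p$, then $m$ real polynomials of degree at most $\Delta\ge1$ in $p$ variables attain at most $(4e\Delta m/p)^p$ sign vectors in $\{-1,1\}^m$. Fix a record. By \eqref{eq:dim} we may regard its polynomials as depending on exactly $M/2$ variables. If \eqref{eq:rational} holds, then none of the $MQ$ polynomials
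$$\widetilde P_j\cdot\big(P_j-(i+\tfrac12)\widetilde P_j\big),\qquad j=1,\ldots,M,\quad i=0,\ldots,Q-1,$$
vanishes at $\boldsymbol\xi$, and their signs determine $(z_1,\ldots,z_M)$. Their degrees are at most $8N$. So the record is compatible with at most $(64eNQ)^{M/2}\le N^MQ^{M/2}$ of the $Q^M$ possible values of these $M$ entries. Summing over the records, we find that the fraction of exceptional tables is at most
$$N^{8M}\cdot N^MQ^{-M/2}=N^{-M}\le\frac1N.\qedhere$$
\end{proof}

\subsection{Different scales need different connections}\label{sec:scales}

Let $J\ge1$ be an integer and put
\begin{equation}\label{eq:scales}
n=2^{24J},\qquad r_j=2^{8J+8j},\qquad w_j=\frac n{r_j},\qquad j=1,\ldots,J.
\end{equation}
In a binary architecture, a \emph{heavy sequence of scale $j$} is a nondecreasing sequence $T=(t_0,\ldots,t_{r_j})$ of numbers of hidden units such that $\Lambda_q(T)>w_j/32$ for at least $\frac45r_j$ rounds $q$.

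\begin{lemma}\label{lm:scales}
A set $Z$ of consecutively numbered hidden units contains heavy sequences of at most $256|Z|/n$ different scales.
\end{lemma}
\begin{proof}
Let $\mathcal J$ be the set of these scales. For each $j\in\mathcal J$ choose a heavy sequence $T^j=(t^j_q)$ in $Z$. For $i,j\in\mathcal J$ with $i<j$, put $\rho=8^{j-i}$, and say that round $q$ of $T^j$ is \emph{spoiled by $i$} if $q<\rho$ or if some term of $T^i$ lies in $[t^j_{q-\rho},t^j_{q+1})$. Each term of $T^i$ lies in at most one of the ranges $[t^j_p,t^j_{p+1})$, and so it spoils at most $\rho+1$ rounds. The number of rounds spoiled by $i$ is therefore at most
$$\rho+(r_i+1)(\rho+1)\le2r_i\rho=2r_j\,32^{-(j-i)}.$$
Summing over $i$, we see that at most $\frac2{31}r_j$ rounds of $T^j$ are spoiled. Thus at least $r_j/2$ unspoiled rounds have load greater than $w_j/32$. The total load of the unspoiled rounds of all the sequences is then at least $|\mathcal J|n/64$.

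On the other hand, consider the contribution of one connection $(k,k')$ to this total. At each scale it contributes to at most one round. Let $i$ be the least scale at which it contributes. Its contribution there is at most 1, and $k<t^i_p\le k'$ for some $p$. Suppose that it also contributes to an unspoiled round $q$ at a scale $j>i$. Then $t^i_p\le k'<t^j_{q+1}$. Since the round is not spoiled by $i$, it follows that $t^i_p<t^j_{q-\rho}$ with $\rho=8^{j-i}$. Hence
$$k<t^j_{q-\rho}\le\ldots\le t^j_q\le k',$$
so the span of the connection in $T^j$ exceeds $8^{j-i}$, and its contribution at scale $j$ is at most $2^{-(j-i)}$. Its total contribution is thus at most 2. Only connections ending in $Z$ contribute, and there are at most $2|Z|$ of them. We conclude that $|\mathcal J|n/64\le4|Z|$.
\end{proof}

\subsection{Proof of Theorem \ref{th:lower}}\label{sec:proof}

Put $N=W^2$, let $J$ be the largest integer with $C_0S\,2^{24J}\le W$, and define $n,r_j,w_j$ by \eqref{eq:scales}. Since $W/S\ge\ln^{10}W$, for large $W$ we have
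\begin{equation}\label{eq:size}
Sn\ge c_1W,\qquad J\ge c_1\ln(W/S)
\end{equation}
with an absolute constant $c_1>0$. Moreover, $w_j,r_j\ge n^{1/3}\ge(c_1\ln^{10}W)^{1/3}\ge(\log_2N)^3$, so all the pairs $(w_j,r_j)$ are admissible. We also have $2^h\ge\log_2W\ge J$.

For $\nu=1,\ldots,S$, independently choose a uniformly random scale $j_\nu\in\{1,\ldots,J\}$ and then a uniformly random table $b_\nu$ with $w_{j_\nu}$ lanes. Denote the outcome by $\omega$. Let $f_\omega$ be the function given by Proposition~\ref{pr:hard} for the concatenation of the systems $\Sigma_\nu=\Sigma(w_{j_\nu},r_{j_\nu},b_\nu)$, and let $H_{W,S}$ be the set of all the functions $f_\omega$. Part a) holds because $C_0Sn\le W$ and $8Q=8W^{40}\le W^{41}$.

To prove b), let $U$ be the largest number of weights of an architecture in $\mathcal A$. We may assume that $U\le N$, as otherwise there is nothing to prove. By Proposition~\ref{pr:binary}, we may replace the architectures by binary ones with at most $U$ hidden units.

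For each $\omega$ fix a network that approximates $f_\omega$ with error less than $\frac12$, and let $A\in\mathcal A$ be its architecture. We choose nested intervals $[0,1]=I^0\supset I^1\supset\ldots\supset I^S$, where $I^\nu$ is a leaf of the system $\Sigma_\nu$ rooted at $I^{\nu-1}$. The network resolves this system, since each of its leaves contains a leaf of the full concatenation. If $b_\nu$ is not exceptional for $A$ and $(w_{j_\nu},r_{j_\nu})$, then each round is both short and light for fewer than one tenth of the words. By averaging, there is a word for which fewer than $r_{j_\nu}/10$ rounds are both short and light, and we take its leaf as $I^\nu$. If $b_\nu$ is exceptional, we take any leaf.

Put $B=\lceil U/S\rceil$ and $\kappa_\nu=\lceil t(I^\nu)/B\rceil$, so that $1\le\kappa_0\le\ldots\le\kappa_S\le S$. Call $(A,\kappa_0,\ldots,\kappa_S)$ the \emph{type} of $\omega$. There are at most $2^S\binom{2S}{S+1}\le8^S$ types, so we can fix a type having probability at least $8^{-S}$. Let $Z_\nu$ be the set of hidden units of $A$ with numbers in $((\kappa_{\nu-1}-1)B,\kappa_\nu B]$. Then
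\begin{equation}\label{eq:Z}
\sum_{\nu=1}^S|Z_\nu|\le2SB\le2(U+S).
\end{equation}

Suppose that $\omega$ has this type, that $b_\nu$ is not exceptional, and that $|Z_\nu|\le Jn/640$. Write $w=w_{j_\nu}$ and $r=r_{j_\nu}$. The sequence $T(s)$ of the word chosen in $\Sigma_\nu$ runs from $t(I^{\nu-1})$ to $t(I^\nu)$, so it lies in $Z_\nu$. Since $|Z_\nu|\le2^hwr/640$, at most $r/10$ of its rounds are not short. Therefore at most $r/5$ of its rounds are light, and $T(s)$ is a heavy sequence of scale $j_\nu$. By Lemma~\ref{lm:scales}, $j_\nu$ belongs to a set of at most $256|Z_\nu|/n$ scales, and this set depends only on $\nu$ and the type.

Combining this with Lemma~\ref{lm:round}, we see that for every $\omega$ of our type the pair $(j_\nu,b_\nu)$ belongs to a fixed set of probability at most
$$\frac1N+\frac{640|Z_\nu|}{Jn}.$$
This remains true if $|Z_\nu|>Jn/640$, since the bound then exceeds 1. By independence, the inequality of arithmetic and geometric means, and \eqref{eq:Z},
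$$8^{-S}\le\prod_{\nu=1}^S\Big(\frac1N+\frac{640|Z_\nu|}{Jn}\Big)\le\Big(\frac1N+\frac{1280(U+S)}{SJn}\Big)^S.$$
As $N\ge16$, we obtain from \eqref{eq:size} that
$$U+S\ge\frac{SJn}{20480}\ge\frac{c_1^2}{20480}\,W\ln(W/S).$$
Since $S\le W/\ln^{10}W$, part b) follows for all sufficiently large $W$. \qed

\subsection{A class of Lipschitz functions with the largest possible gain}\label{sec:class}

The sets $H_{W,S}$ depend on $W$. We now combine them into one class inside the ball $F_{1,1}$ of \cite{Y17}, which consists of the functions on $[0,1]$ whose uniform norm and Lipschitz constant are at most 1.

\begin{theor}\label{th:class}
There is a compact set $F\subset F_{1,1}$ such that, as $\epsilon\to0$,
$$\Wad(F,\epsilon)\asymp\frac{\ln(1/\epsilon)}{\ln\ln(1/\epsilon)},\qquad\Wfix(F,\epsilon)\asymp\ln(1/\epsilon).$$
\end{theor}
\begin{proof}
In a network from part a) of Theorem~\ref{th:lower}, the Lipschitz constant of the output of a unit is at most $W\cdot W^{41}$ times the largest one among the preceding units. So the functions in $H_{W,1}$ have Lipschitz constants at most $W^{42W}$. Choose $k_0\ge1$ with $2^{k_0}\ge W_0$, enlarging it if necessary so that $S=1$ is allowed in Theorem~\ref{th:lower} for all $W\ge2^{k_0}$. Put
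$$W_k=2^k,\qquad\delta_k=W_k^{-42W_k},\qquad F=\{0\}\cup\bigcup_{k\ge k_0}\delta_kH_{W_k,1}.$$
Then $F\subset F_{1,1}$. The set $F$ is compact, since each $H_{W_k,1}$ is finite and $\delta_k\to0$.

Given $\epsilon<\delta_{k_0}/2$, let $k$ satisfy $\delta_{k+1}/2\le\epsilon<\delta_k/2$, so that $\ln(1/\epsilon)\asymp W_k\ln W_k$. A function in $\delta_lH_{W_l,1}$ is computed exactly with at most $W_k$ weights if $l\le k$, and is within $\epsilon$ of the constant $\delta_l/2$ if $l>k$. Hence $\Wad(F,\epsilon)\le W_k$.

An architecture that approximates $F$ with error $\epsilon$ also approximates $H_{W_k,1}$ with error $\epsilon/\delta_k<\frac12$, after rescaling the output. Theorems~\ref{th:lower} and~\ref{th:upper} now give
$$cW_k\ln W_k\le\Wfix(F,\epsilon)\le C\big(\Wad(F,\epsilon)+1\big)\ln\big(\Wad(F,\epsilon)+1\big).$$
It follows that $\Wad(F,\epsilon)\asymp W_k$ and $\Wfix(F,\epsilon)\asymp W_k\ln W_k$, which is the claim.
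\end{proof}

\section{Discussion}\label{sec:discus}

\paragraph{Fixed vs.\ adaptive architectures.}
The three scenarios of \cite{Y17} are all different. The first two are separated by \cite{Y17b,Y18}, and the last two by Theorem~\ref{th:class}. The two separations have different sizes. Allowing discontinuous weight selection can reduce the complexity to its square root. Allowing the architecture to vary can then reduce it by a further logarithmic factor, and by Theorem~\ref{th:upper} never by more. The gain concerns connections and not units: the complete acyclic graph on $U$ hidden units contains every architecture with $U$ hidden units.

\paragraph{The number of candidate architectures.}
An architecture is often selected by tuning a few hyperparameters, such as depth, width and the lengths of skip connections. This gives polynomially many candidates. By Theorem~\ref{th:lower}, even $2^{W^{1-\gamma}}$ candidates, with any fixed $\gamma\in(0,1)$, are in the worst case no better than one, up to a constant factor. To lose only a constant factor against all networks with $W$ weights, one needs more than $2^{\lfloor W/\ln^{10}W\rfloor}$ candidates when $W$ is large. The list of all architectures has $2^{O(W\ln W)}$ members. So the choice of the architecture must carry $W$ bits, up to a power of $\ln W$, and this information cannot be moved into the weights at constant cost, although the weights have unlimited precision.

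\paragraph{Other activation functions.}
By Proposition~1 of \cite{Y17}, on a bounded domain ReLU networks and networks with any other nonlinear continuous piecewise linear activation having finitely many breakpoints simulate each other with a constant factor more weights. The graph of the simulating network depends only on the original graph. All our bounds on the number of weights therefore hold for these activations as well. The proof does not cover smooth activations or multiplication units, since it uses the fact that a unit is described by two numbers on any interval where no breakpoint has yet occurred.

\paragraph{Limitations.}
The hard functions are specially constructed, and they oscillate on a set of exponentially small measure. The lower bound thus concerns the uniform norm and says nothing about constant error in $L^p([0,1])$ with $p<\infty$. Also, the class in Theorem~\ref{th:class} can be approximated at an exponential rate. We do not know whether adaptation gives an unbounded gain for some class of Lipschitz functions whose complexity grows as a power of $1/\epsilon$.

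\paragraph{Conclusion.}
The worst-case cost of fixing the architecture of a ReLU network is a factor $\Theta(\ln W)$ in the number of weights. Neither the number of parameters nor the VC-dimension detects this cost. It arises because different functions need intermediate results to be carried over different distances in the network, and each of logarithmically many ranges of distances needs its own connections.

\end{document}
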